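\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\nor}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Exact controllability of large-scale particle swarms through unilateral boundary actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which densities can be produced by actuators that sit on the walls of a cube and push entire rows and columns of diffusing particles. The density solves a Kolmogorov forward equation with no-flux conditions in dimension $d\geq2$, and the controls are nonnegative functions on the faces. If no bound is prescribed on their amplitude, we prove that every strictly positive density of class $C^k$, $k=30d+33$, that satisfies an explicit strict inequality at the walls is reached exactly, in any time and from any square-integrable density. On the way, the swarm can follow any continuous path of densities with arbitrarily small $L^1$ error. Positivity and the non-strict inequality are necessary, so the result identifies the interior of the reachable set in $C^k$. Under a prescribed amplitude bound, a whole $C^k$ neighborhood of a steady state is still reached exactly in large time. The targets need not be analytic or lie on a known trajectory. The proof is a Nash-type iteration in which oscillating row and column controls interact quadratically.
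\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{assive} particles that are too small to carry a controller have to be arranged by fields generated outside the workspace. Sinigaglia, Manzoni and Braghin \cite{SMB} proposed a macroscopic model of this situation, motivated by microrobotics and by granular space telescopes. Each side of a square carries a stack of actuators. An actuator pushes all the particles in its row or column, with a strength that decays with distance, and it cannot pull. In \cite{SMB}, optimal controls are shown to exist and are computed for several targets. The controllability of the model is left open, with the remark that closed shapes cannot be reached with sufficient accuracy.

There are good reasons to expect a small reachable set. The state depends on two space variables, while each control depends on one. Every admissible velocity field has nonpositive divergence. Moreover, diffusion erases fine detail, and for the heat equation controlled from the boundary only analytic states can be reached.

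In this paper we show that, among sufficiently smooth positive densities, the only obstruction is an inequality at the walls, up to its equality case. All the other targets, closed shapes included, are reached exactly once the actuators are strong enough.

\subsection{Literature survey on the controllability of densities}

When the whole velocity field is the control, every Lipschitz density that is bounded away from zero is reachable with bounded inputs \cite{EKKB}. Without diffusion, exact results are also available for bracket-generating families of vector fields \cite{AC,CV}. In these works the controls depend on all the space variables.

For underactuated parabolic equations, exact results usually concern targets that lie on a trajectory. Duprez and Lissy \cite{DL} proved local controllability to trajectories for the Fokker--Planck equation with a localized drift and Dirichlet conditions. Exact controllability to eigensolutions by a scalar bilinear control is proved in \cite{ACU}. For a nonlinear heat equation on the torus, \cite{DPU} obtains small-time approximate controllability and, in dimension one, exact controllability to the ground state. Where larger sets of exactly reachable states have been described, they consist of analytic functions \cite{MRR,LR,ET}. The work closest in spirit to ours is that of Beauchard and Marbach \cite{BM}. They construct a scalar-input parabolic equation whose quadratic term restores null controllability in infinitely many directions missed by the linearization. We do not know of an earlier result in which a second-order parabolic equation, driven by functions of $d-1$ space variables, reaches an open subset of a space of finite smoothness.

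Our proof uses several classical ideas. Lie brackets are generated by fast oscillations, as in \cite{KJ,Liu}. Errors are split into rank-one pieces and removed by quadratic interactions, as in Nash's construction of isometric embeddings \cite{Nash}. The corrections act on shrinking time intervals, as in the methods surveyed in \cite{Marbach}. The global step changes one coordinate at a time, as in \cite{Ros}.

\subsection{Main contributions and paper organization}

The contributions are the following.
\begin{enumerate}
\item With nonnegative controls of unrestricted amplitude, we prove small-time global exact controllability to positive $C^k$ targets that satisfy a strict wall condition, together with approximate tracking of any continuous path (Theorem~\ref{thm:main}).
\item We prove that the non-strict wall condition is necessary, which determines the interior of the reachable set (Theorem~\ref{thm:nec} and Corollary~\ref{cor:int}).
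\item Under the box constraint of \cite{SMB}, however tight, we prove that in large time the reachable set has nonempty interior in $C^k$ (Theorem~\ref{thm:box}).
\end{enumerate}

Section~\ref{sec:state} introduces the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:track} treats approximate tracking. The exact controls are built in Section~\ref{sec:exact}. Section~\ref{sec:tests} applies the results to two families of targets, and Section~\ref{sec:concl} concludes. The remaining proofs are in the Appendix.

\section{Density dynamics: the state problem}
\label{sec:state}

Let $d\geq2$ and $\Omega=(0,1)^d$, with boundary $\Gamma$ and outward normal $\nor$. We write $\hat x_i$ for the point $x$ with its $i$-th coordinate removed. The decay of the actuators is described by a profile
\[
g\in C^\infty([0,1]),\qquad g>0,\qquad g'<0,
\]
and we set $g_0(s)=g(s)$ and $g_1(s)=-g(1-s)$. The face $\{x_i=a\}$, $a\in\{0,1\}$, carries a control $u_{i,a}(\hat x_i,t)$. The control vector $\uu=(u_{i,a})$ generates the velocity $\vv=\vv[\uu]$ with components
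\begin{equation}\label{eq:v}
v_i(x,t)=u_{i,0}(\hat x_i,t)\,g_0(x_i)+u_{i,1}(\hat x_i,t)\,g_1(x_i).
\end{equation}
The density obeys
\begin{equation}\label{eq:state}
\begin{aligned}
&\partial_tq+\nabla\cdot(-\mu\nabla q+\vv q)=0&&\text{in }\Omega\times(0,T),\\
&(-\mu\nabla q+\vv q)\cdot\nor=0&&\text{on }\Gamma\times(0,T),\\
&q(0)=q_0&&\text{in }\Omega,
\end{aligned}
\end{equation}
with $\mu>0$. The model of \cite{SMB} is the case $d=2$, $g(s)=e^{-cs}$, $c>0$.

Controls are always bounded and measurable, and inequalities between control vectors are componentwise. A vector field of the form \eqref{eq:v}, with coefficients of any sign, is called an \emph{actuator field}. We denote by $\D$ the set of probability densities in $L^2(\Omega)$, and by $\D^k$ the set of those that belong to $C^k(\bar\Omega)$ and are strictly positive on $\bar\Omega$.

A control is determined by the normal component of its field. Indeed, given functions $\ell_{i,a}$ on the faces, we have $\vv\cdot\nor=-\ell_{i,a}$ on every face if and only if
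\begin{equation}\label{eq:U}
u_{i,a}=\frac{g(0)\,\ell_{i,a}+g(1)\,\ell_{i,1-a}}{g(0)^2-g(1)^2}.
\end{equation}
In particular, the $C^m$ norms of $\uu$ and of $\vv[\uu]$ are equivalent. For $f\in\D^1$, the \emph{wall control} $U[f]$ is the control \eqref{eq:U} with
\[
\ell_{i,a}=-\mu\,\partial_\nor\log f\,\big|_{x_i=a}.
\]
It is the only control for which $f$ satisfies the no-flux condition. It is positive, for instance, when $f$ decreases strictly toward every wall.

Rescaling $t$ and $\uu$ reduces \eqref{eq:state} to $\mu=1$, which we assume in all proofs. Let $\Lambda$ be the nonnegative Neumann Laplacian, whose eigenfunctions are products of cosines. Let $V_s$ be the associated scale of spaces, with norms $\norm{f}_s=\lVert(1+\Lambda)^{s/2}f\rVert_{L^2}$. Thus $V_0=L^2$, $V_1=H^1$, $V_2\subset H^2$ and $V_{-s}=V_s^*$. For a vector field $X$ we define $B_X$ by
\[
\langle B_Xf,\phi\rangle=\langle f,X\cdot\nabla\phi\rangle .
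\]
Then
\begin{equation}\label{eq:B}
\norm{B_Xf}_{-1}\leq\norm{Xf}_{L^2},\qquad
\norm{B_Xf}_{-2}\leq C\norm{X}_{C^1}\norm{f}_{-1}.
\end{equation}
With $[X,Y]=(X\cdot\nabla)Y-(Y\cdot\nabla)X$, testing against $\phi\in V_2$ gives
\begin{equation}\label{eq:comm}
(B_YB_X-B_XB_Y)f=B_{[X,Y]}f\qquad(f\in L^2,\ X,Y\in C^1).
\end{equation}
The weak form of \eqref{eq:state} is $\Res(q,\vv)=0$, where
\[
\Res(f,\vv)=\dot f+\Lambda f-B_\vv f
\]
is the \emph{residual}.

We use the following standard facts. For $q_0\in L^2$ there is a unique solution in $L^2(0,T;V_1)\cap H^1(0,T;V_{-1})\subset C([0,T];L^2)$. The evolution preserves sign and mass, so it is a contraction in $L^1$. Even reflection across the faces turns $q$ into a periodic weak solution with bounded drift. The local H\"older estimate and the Harnack inequality \cite{AS} then show that, for $q_0\in\D$, the solution is continuous and strictly positive on $\bar\Omega\times(0,T]$. Finally, for smooth $\phi$,
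\begin{equation}\label{eq:test}
\frac{d}{dt}\int_\Omega q\phi=\int_\Omega q\,(\partial_t\phi+\Delta\phi+\vv\cdot\nabla\phi)-\int_\Gamma q\,\partial_\nor\phi .
\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
Let $q$ solve $\Res(q,\vv)=0$ on $I=[t_1,t_2]$, and let $f\in L^2(I;V_1)\cap H^1(I;V_{-1})$. For $s\in\{0,-1\}$,
\[
\sup_I\norm{q-f}_s+\norm{q-f}_{L^2(I;V_{s+1})}
\leq C\big(\norm{q(t_1)-f(t_1)}_s+\norm{\Res(f,\vv)}_{L^2(I;V_{s-1})}\big),
\]
where $C$ depends only on upper bounds for $\norm{\vv}_\infty$ and $|I|$.

\emph{Proof:} see the Appendix.
\end{lemma}

Actuator fields form a thin subspace of all vector fields, but their first brackets span everything. We put $r_m=(2m+1)(d+1)$ and fix, for the rest of the paper,
\[
r=r_1=3d+3,\qquad K=5r+1,\qquad k=2K+1=30d+33 .
\]

\begin{lemma}[Decomposition into brackets]\label{lem:br}
For every $Z\in C^r(\bar\Omega)^d$ there are smooth, time-independent actuator fields $X_j,Y_j$, $j\geq1$, such that $Z=\sum_j[X_j,Y_j]$ with uniform convergence, and
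\begin{equation}\label{eq:br}
\sum_{j\geq1}j^{m-1/2}\big(\norm{X_j}_{C^m}+\norm{Y_j}_{C^m}\big)\leq C_m\norm{Z}_{C^{r_m}}^{1/2}
\end{equation}
for every $m\geq1$ such that $Z\in C^{r_m}$.

\emph{Proof:} see the Appendix.
\end{lemma}

\section{The controllability problem}
\label{sec:results}

By a \emph{path} we mean a map from a compact time interval into $\D$ that is continuous in the $L^1$ norm.

\begin{theorem}[Exact controllability]\label{thm:main}
Let $T>0$, $q_0\in\D$ and $q_T\in\D^k$, and assume that $U[q_T]>0$ on all the closed faces. Then there is a continuous control $\uu\geq0$ on $[0,T]$ such that the solution of \eqref{eq:state} satisfies $q(T)=q_T$. Moreover:
\begin{enumerate}
\item[(i)] given $\eta>0$ and a path $\gamma$ on $[0,T]$ from $q_0$ to $q_T$, the control can be chosen so that $\sup_t\norm{q(t)-\gamma(t)}_{L^1}\leq\eta$;
\item[(ii)] if $q_T\in C^\infty(\bar\Omega)$, the control can also be chosen of class $C^\infty$;
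\item[(iii)] if controls of both signs are allowed, the assumption on $U[q_T]$ can be dropped.
\end{enumerate}
\end{theorem}

The amplitude of the control depends on the data. The next result shows that the wall condition cannot be removed for unilateral actuators.

\begin{theorem}[Necessary conditions]\label{thm:nec}
Let $T>0$, $q_0\in\D$ and $0\leq\uu\leq u_{\max}$. If $q(T)\in C^1(\bar\Omega)$, then $q(T)\in\D^1$ and
\[
0\leq U[q(T)]\leq u_{\max}.
\]
Furthermore, $q(T)$ is never the density proportional to $1+x_1^3(1-x_1)^3$, although its wall control is zero.

\emph{Proof:} see the Appendix.
\end{theorem}

\begin{corollary}[Interior of the reachable set]\label{cor:int}
Fix $T>0$ and $q_0\in\D$. Consider the $C^k$ densities reached at time $T$ by bounded nonnegative controls. Their interior, in the space of $C^k(\bar\Omega)$ functions of unit mass, is $\{f\in\D^k:U[f]>0\}$. In particular, it does not depend on $T$ or $q_0$.
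\end{corollary}

\begin{proof}
This set is open, and it is reachable by Theorem~\ref{thm:main}. By Theorem~\ref{thm:nec}, any other reachable $f$ is positive and has a component of $U[f]$ that vanishes somewhere. Multiply $f$ by $\exp(\delta\sum_i(x_i-\frac12)^2)$, $\delta>0$, and normalize. Every $\ell_{i,a}$ decreases by $\delta$, so the new density is not reachable. Hence $f$ is not an interior point.
\end{proof}

The constant control $u_{i,a}\equiv b$ has the steady state
\[
q_b(x)\ \propto\ \exp\Big(\frac b\mu\sum_{i=1}^d\int_0^{x_i}(g_0+g_1)\,ds\Big),
\]
and $U[q_b]=b$.

\begin{theorem}[Prescribed amplitude]\label{thm:box}
Let $0<b<u_{\max}$. There are $\eta,T_0>0$ such that every $q_T\in\D^k$ with $\norm{q_T-q_b}_{C^k}\leq\eta$ is reached exactly, in any time $T\geq T_0$ and from any $q_0\in\D$, by a control with $0\leq\uu\leq u_{\max}$. The same holds for any given $T>0$, with $\eta$ depending on $T$, if also $\norm{q_0-q_b}_{L^2}\leq\eta$.
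\end{theorem}

\begin{remark}[Failure of the linear test]
Let $g(s)=e^{-cs}$ and linearize \eqref{eq:state} at $q=1$, $\uu=0$. In $\Omega$ we obtain $\partial_tz-\mu\Delta z=-\nabla\cdot\vv$. The operator $P=\prod_i(\partial_i^2-c^2)$ annihilates $\nabla\cdot\vv$. Hence $Pz$ solves the heat equation, and $Pz(T)$ is analytic in $\Omega$. If $z(T)$ has compact support in $\Omega$, then $Pz(T)=0$, and the Fourier transform gives $z(T)=0$. So the linearized system reaches no nonzero compactly supported perturbation, even with signed controls. By Theorem~\ref{thm:main}(iii), the nonlinear system reaches all those that are smooth, small and of zero mean.
\end{remark}

\section{Approximate tracking}
\label{sec:track}

Two opposite actuators can collect the particles of a row at a chosen point, but they cannot spread them out. The spreading is obtained by giving very different collection points to neighboring rows and letting diffusion mix the rows.

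\begin{lemma}[Rearrangement of a slab]\label{lem:slab}
Let $E\subset(0,1)^{d-1}$ be an open cube and $S=\{x\in\Omega:\hat x_i\in E\}$. Assume that $f,f^*\in\D$ coincide outside $S$ and that $\int f\,dx_i=\int f^*dx_i$ almost everywhere. For every $\eta>0$ there is a nonnegative control on an interval $[0,s]$, $s\leq\eta$, such that the solution starting from $f$ satisfies
\[
\norm{q(s)-f^*}_0\leq\eta,\qquad
\sup_{[0,s]}\norm{q(t)-f}_{L^1}\leq2\int_Sf+\eta .
\]
\end{lemma}

\begin{proof}
Take $i=1$, and write $x=(x_1,x')$ and $m(x')=\int f\,dx_1$. For a measurable $F:[0,1]^{d-1}\to[0,1]$, define the probability measure
\[
\pi_F=f1_{\Omega\setminus S}\,dx+\delta_{F(x')}(dx_1)\,m(x')1_E(x')\,dx'.
\]

\emph{Step 1: focusing.} Let $F$ be smooth. Up to the time $t_\lambda=\lambda^{-1/2}$ we apply
\[
u_{1,0}=\lambda1_E\,g(1-F),\qquad u_{1,1}=\lambda1_E\,g(F),
\]
with all the other controls equal to zero. For $x'\in E$, the component $v_1$ vanishes at $x_1=F(x')$, and $\partial_1v_1\leq-\beta\lambda$ with $\beta>0$ depending only on $g$. We use \eqref{eq:test} with three kinds of test functions.

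First, let $\phi=\theta(x')(x_1-F(x'))^2$ with $0\leq\theta\in C_c^\infty(E)$. Then $\partial_\nor\phi\geq0$ and $\vv\cdot\nabla\phi\leq-2\beta\lambda\phi$. So $\frac d{dt}\int q\phi\leq C-2\beta\lambda\int q\phi$, and $\int q(t_\lambda)\phi\to0$ as $\lambda\to\infty$.

Next, let $\phi$ be either a Neumann eigenfunction that depends only on $x'$, or an element of $C_c^\infty(\Omega\setminus\bar S)$. Then $\vv\cdot\nabla\phi=0$, so $\int q(t_\lambda)\phi\to\int f\phi$.

Consequently, every weak limit of $q(t_\lambda)$ has $x'$-marginal $m$, equals $f$ on $\Omega\setminus\bar S$, and is carried by the graph of $F$ above $E$. These two regions account for all of its mass. Thus $q(t_\lambda)\rightharpoonup\pi_F$.

To bound the excursion, choose $\varphi\in C_c^\infty(\Omega\setminus\bar S)$ with $\norm{f-\varphi}_{L^1}\leq\int_Sf+\eta/8$. Since $\Res(\varphi,\vv)=-\Delta\varphi$, Duhamel's formula and the $L^1$ contraction give
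\[
\norm{q(t)-\varphi}_{L^1}\leq\norm{f-\varphi}_{L^1}+t\norm{\Delta\varphi}_{L^1}.
\]
For large $\lambda$ we get $\norm{q(t)-f}_{L^1}\leq2\int_Sf+\eta/2$ on $[0,t_\lambda]$.

\emph{Step 2: choice of $F$.} Divide $E$ into small cubes $E_j$ and $(0,1)$ into small intervals $J_l$. The measure $m\,dx'$ has no atoms and is the marginal of $f^*$. So $E_j$ can be split into sets $E_{jl}$ with $\int_{E_{jl}}m=\int_{J_l\times E_j}f^*$. Let $F$ equal the midpoint of $J_l$ on $E_{jl}$. Then $\pi_F$ and $f^*$ give the same mass to every box $J_l\times E_j$. Refining the boxes and mollifying $F$, we see that $f^*$ is a weak limit of measures $\pi_F$ with $F$ smooth.

\emph{Step 3: mixing.} Fix $s'\in(0,\eta/2]$ so small that $\lVert e^{-s'\Lambda}f^*-f^*\rVert_0\leq\eta/2$ and $\lVert e^{-t\Lambda}f-f\rVert_{L^1}\leq\eta/2$ for $t\leq s'$. After $t_\lambda$, apply the zero control for a time $s'$. The kernel of $e^{-s'\Lambda}$ is continuous on $\bar\Omega\times\bar\Omega$, so this operator turns weak convergence of probability measures into uniform convergence. Choosing first $F$ and then $\lambda$ gives both estimates.
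\end{proof}

\begin{proposition}[Tracking]\label{prop:track}
Let $\gamma$ be a path on $[0,T]$ and let $\eta>0$. There is a nonnegative control such that the solution starting from $\gamma(0)$ satisfies
\[
\sup_t\norm{q(t)-\gamma(t)}_{L^1}\leq7\eta,\qquad\norm{q(T)-\gamma(T)}_0\leq2\eta.
\]
\end{proposition}

\begin{proof}
We first show that the conclusion of Lemma~\ref{lem:slab} holds for arbitrary $f,f^*\in\D$, with $\norm{f-f^*}_{L^1}$ in place of $2\int_Sf$.

Let $h=\min(f,f^*)$, and let $\Pi_i$ denote the average in $x_i$. Consider the two chains
\[
h+\Pi_i\cdots\Pi_1(f-h),\qquad h+\Pi_i\cdots\Pi_1(f^*-h),\qquad i=0,\dots,d.
\]
They end at the same density, because $f-h$ and $f^*-h$ have the same mass. Together they join $f$ to $f^*$, and consecutive members have the same integral in one coordinate. Refine each link by making the change on one slab at a time, with slabs of mass at most $\eta/4$. Every member of the refined chain is a density above $h$, so it lies within $\norm{f-f^*}_{L^1}$ of $f$ in $L^1$.

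Now apply Lemma~\ref{lem:slab} to each link, choosing the tolerances in reverse order. The controls of the later links are then already fixed, and they act as bounded operators on $L^2$ and as contractions on $L^1$. So the total time and the accumulated errors can be made as small as we wish. This proves the claim.

The image of $\gamma$ is compact in $L^1$. We can therefore choose $\delta>0$ such that, whenever $0\leq s\leq\delta$ and $|t-t'|\leq\delta$,
\[
\norm{\gamma(t)-\gamma(t')}_{L^1}\leq\eta,\quad
\lVert e^{-s\Lambda}\gamma(t)-\gamma(t)\rVert_{L^1}\leq\eta,\quad
\lVert e^{-s\Lambda}\gamma(T)-\gamma(T)\rVert_0\leq\eta .
\]
Take a partition $(t_n)$ of mesh at most $\delta$. On $[t_n,t_{n+1}]$, apply the claim to $f=q(t_n)$ and $f^*=\gamma(t_{n+1})$ with tolerance $\min(\eta,t_{n+1}-t_n)$, and then use the zero control. During the uncontrolled phase, $\norm{q(t)-\gamma(t_{n+1})}_{L^1}\leq2\eta$, and on the last interval this also holds in $L^2$. During the controlled phase, $\norm{q(t)-q(t_n)}_{L^1}\leq4\eta$. The triangle inequality concludes the proof.
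\end{proof}

\section{Exact control}
\label{sec:exact}

In general there is no given trajectory that ends at $q_T$. We build an approximate one, whose residual vanishes to high order at $T$. The deviation from it is then removed on a sequence of shrinking time intervals.

\subsection{The reference pair}

\begin{lemma}[Reference pair]\label{lem:ref}
Let $q_T\in\D^k$. There are $\tilde q\in C^\infty([T-1,T];C^1(\bar\Omega))$, of unit mass, and a continuous control $\bar\uu$, smooth in $t$ with values in $C^0$, such that $\tilde q(T)=q_T$, $\bar\uu(T)=U[q_T]$ and
\[
\norm{\Res(\tilde q,\bar\vv)(t)}_{-1}\leq C(T-t)^K,\qquad\bar\vv=\vv[\bar\uu].
\]
\begin{enumerate}
\item[(a)] The pair can be taken polynomial in $t-T$. Its coefficients then depend continuously on $q_T\in\D^k$, and it equals $(q_b,b)$ when $q_T=q_b$.
\item[(b)] If $q_T\in C^\infty(\bar\Omega)$, the pair can instead be taken smooth in $(x,t)$, with residual $O((T-t)^M)$ in $V_{-1}$ for every $M$.
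\end{enumerate}
\emph{Proof:} see the Appendix.
\end{lemma}

We fix such a pair and write $A(t)=\Lambda-B_{\bar\vv(t)}$. Constants may depend on the pair, but not on the parameters $\sigma,\tau,\omega$ or the field $Z$ introduced below.

\subsection{Oscillating controls}

Fix $\chi_0\in C_c^\infty(0,1)$ with $\int\chi_0^2=1$. Given $I=[t_1,t_1+\tau]\subset[T-1,T]$, put $\chi(t)=\chi_0((t-t_1)/\tau)$. For $Z=\sum_j[X_j,Y_j]$ as in Lemma~\ref{lem:br}, consider the actuator field
\begin{equation}\label{eq:w}
\ww=\chi(t)\sum_{j\geq1}\sqrt{2j\omega}\,\big(X_j\cos j\omega t-Y_j\sin j\omega t\big).
\end{equation}
By \eqref{eq:br}, for $\omega\geq1/\tau$,
\begin{equation}\label{eq:wnorm}
\norm{\ww}_\infty\leq C\big(\omega\norm{Z}_{C^r}\big)^{1/2},\qquad
\norm{\ww}_{C^m(\bar\Omega\times I)}\leq C_m\,\omega^{m+1/2}\norm{Z}_{C^{r_{m+1}}}^{1/2}.
\end{equation}

The next lemma says that $\ww$ acts like the velocity $-\chi^2Z$, which in general is not an actuator field. Two points require care. The linear response has the order of $\norm{Z}^{1/2}$, so it has to be cancelled to high accuracy. Also, $\ww$ is not tangent to the walls and creates boundary layers, which is why the error is measured in $V_{-2}$.

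\begin{lemma}[Averaging]\label{lem:av}
There is $\nu_0\geq1$ with the following property. Assume that $\omega\geq\max(\nu_0,\tau^{-4})$ and $\omega\norm{Z}_{C^r}\leq1$. For every integer $M\geq1$ there is $y\in C(I;V_1)\cap C^1(I;V_{-1})$, vanishing at both ends of $I$, such that
\[
\dot y+Ay-B_\ww(\tilde q+y)=\chi^2B_Z\tilde q+\mathcal E,\qquad
\sup_I\norm{\mathcal E}_{-2}\leq C_M\big(\omega^{-1/4}\norm{Z}_{C^r}+\tau^M\big).
\]
\end{lemma}

\begin{proof}
We complexify all spaces and extend the pairing bilinearly.

\emph{Step 1: resolvent bounds.} Let $N(h)=|\nu|\norm{h}_0^2+\norm{\nabla h}_0^2$. For real $\nu$ with $|\nu|\geq\nu_0$ and $\nu_0$ large,
\[
|\langle(\ii\nu+A)h,\bar h\rangle|\geq\tfrac1{\sqrt2}N(h)-\norm{\bar\vv}_\infty\norm{h}_0\norm{\nabla h}_0\geq\tfrac12N(h).
\]
By the Lax--Milgram lemma, $R_\nu(t)=(\ii\nu+A(t))^{-1}$ maps $V_{-1}$ onto $V_1$. Put
\[
|h|_\nu=\norm{h}_1+|\nu|^{1/2}\norm{h}_0+|\nu|\norm{h}_{-1}.
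\]
The above inequality and the identity $\ii\nu R_\nu=1-AR_\nu$ give $|R_\nu f|_\nu\leq C\norm{f}_{-1}$. Since $\dot R_\nu=-R_\nu\dot AR_\nu$, we obtain
\begin{equation}\label{eq:res}
|(\partial_t^lR_\nu)f|_\nu\leq C_l\norm{f}_{-1},\qquad l\geq0.
\end{equation}
There is a better bound for $f=B_\xi\tilde q$ with $\xi\in C^1$. Integration by parts and the trace inequality $\norm{h}_{L^2(\Gamma)}^2\leq C\norm{h}_0\norm{h}_1$ give
\[
|\langle B_\xi\tilde q,\bar h\rangle|\leq C\norm{\xi}_{C^1}\norm{h}_0^{1/2}\norm{h}_1^{1/2}\leq C\norm{\xi}_{C^1}|\nu|^{-1/4}N(h)^{1/2}.
\]
Therefore
\begin{equation}\label{eq:res2}
\norm{R_\nu B_\xi\tilde q}_1\leq C|\nu|^{-1/4}\norm{\xi}_{C^1}.
\end{equation}

\emph{Step 2: the linear response.} Write $\ww=\chi\sum_{j\neq0}e^{\ii j\omega t}\xi_j$, where $\xi_j=\sqrt{j\omega/2}\,(X_j+\ii Y_j)$ and $\xi_{-j}=\bar\xi_j$ for $j\geq1$. By \eqref{eq:br},
\[
\Xi:=\sum_{j\neq0}\norm{\xi_j}_{C^1}\leq C\big(\omega\norm{Z}_{C^r}\big)^{1/2}\leq C.
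\]
Define $G_j=\chi B_{\xi_j}\tilde q$ and
\[
h_{j,0}=R_{j\omega}G_j,\qquad h_{j,n+1}=-R_{j\omega}\dot h_{j,n},\qquad h_j=\sum_{n=0}^{M-1}h_{j,n}.
\]
From \eqref{eq:res}, by induction on $n$,
\begin{equation}\label{eq:h}
|\partial_t^lh_{j,n}|_{j\omega}\leq C_{l,n}\norm{\xi_j}_{C^1}\,\tau^{-l}(\omega\tau)^{-n}.
\end{equation}
Let $y_1=\sum_{j\neq0}e^{\ii j\omega t}h_j$. The sum over $n$ telescopes, and
\[
\dot y_1+Ay_1-B_\ww\tilde q=\sum_{j\neq0}e^{\ii j\omega t}\dot h_{j,M-1}.
\]
The right-hand side is bounded in $V_{-1}$ by $C_M\Xi(\omega\tau)^{-M}\leq C_M\tau^M$.

\emph{Step 3: the resonant quadratic terms.} We have
\[
B_\ww y_1=\sum_{j,l\neq0}e^{\ii(j+l)\omega t}G_{jl},\qquad G_{jl}=\chi B_{\xi_l}h_j .
\]
Note that $h_{j,0}-(\ii j\omega)^{-1}G_j=-(\ii j\omega)^{-1}Ah_{j,0}$. Hence \eqref{eq:res2} and \eqref{eq:h} give
\[
\lVert h_j-(\ii j\omega)^{-1}G_j\rVert_{-1}\leq C_M\norm{\xi_j}_{C^1}\big(\omega^{-5/4}+\omega^{-2}\tau^{-1}\big)\leq C_M\norm{\xi_j}_{C^1}\omega^{-5/4}.
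\]
By \eqref{eq:B}, up to an error $C_M\Xi^2\omega^{-5/4}$ in $V_{-2}$, the terms with $j+l=0$ add up to
\[
\chi^2\sum_{j\geq1}\frac{B_{\bar\xi_j}B_{\xi_j}-B_{\xi_j}B_{\bar\xi_j}}{\ii j\omega}\,\tilde q
=\chi^2\sum_{j\geq1}\frac{B_{[\xi_j,\bar\xi_j]}\tilde q}{\ii j\omega}=-\chi^2B_Z\tilde q .
\]
Here we used \eqref{eq:comm} and $[\xi_j,\bar\xi_j]=-\ii j\omega[X_j,Y_j]$.

\emph{Step 4: the other quadratic terms.} By \eqref{eq:B} and \eqref{eq:h},
\[
\norm{G_{jl}}_{-1}+\tau\lVert\dot G_{jl}\rVert_{-1}\leq C_M\,\omega^{-1/2}\norm{\xi_j}_{C^1}\norm{\xi_l}_{C^1}.
\]
Let
\[
y_2=\sum_{j+l\neq0}e^{\ii(j+l)\omega t}R_{(j+l)\omega}G_{jl}.
\]
By \eqref{eq:res}, $\dot y_2+Ay_2$ equals the sum of the terms of $B_\ww y_1$ with $j+l\neq0$, up to an error $C_M\Xi^2\omega^{-3/2}\tau^{-1}$ in $V_{-1}$. Moreover $\norm{y_2}_{-1}\leq C_M\Xi^2\omega^{-3/2}$, so that $\norm{B_\ww y_2}_{-2}\leq C_M\Xi^3\omega^{-3/2}$.

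Take $y=y_1+y_2$. It is real and supported in $\operatorname{supp}\chi$. By \eqref{eq:res} and \eqref{eq:h}, its series converge in $C(I;V_1)\cap C^1(I;V_{-1})$. The errors of Steps 3 and 4 are at most $C_M\Xi^2\omega^{-5/4}\leq C_M\omega^{-1/4}\norm{Z}_{C^r}$.
\end{proof}

\subsection{The iteration}

\begin{proposition}[Local exact controllability]\label{prop:loc}
Let $q_T\in\D^k$. There are $\sigma_0,C>0$ with the following property. If $0<\sigma\leq\sigma_0$ and $q(T-\sigma)\in\D$ satisfies
\begin{equation}\label{eq:hyp}
\norm{q(T-\sigma)-\tilde q(T-\sigma)}_{-1}\leq\sigma^K,
\end{equation}
then there is a continuous control on $[T-\sigma,T]$, equal to $\bar\uu$ near $T-\sigma$, such that
\[
q(T)=q_T,\qquad\norm{\uu-U[q_T]}_\infty\leq C\sigma^{1/2}.
\]
For the pair in Lemma~\ref{lem:ref}(a), $\sigma_0$ and $C$ are locally uniform in $q_T\in\D^k$. For the pair in Lemma~\ref{lem:ref}(b), the control is of class $C^\infty$.
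\end{proposition}

\begin{proof}
Let $z=q-\tilde q$, which has zero mean, and set
\[
\varepsilon=\norm{z(T-\sigma)}_{-1}+\sup_{[T-\sigma,T]}\norm{\Res(\tilde q,\bar\vv)}_{-1}\leq C\sigma^K,\qquad
\tau=\sigma^{3/2},\qquad\omega=\sigma^{-4r}.
\]
We first define the control on $[T-\sigma,T-\sigma/2]$.

\emph{Step 1: smoothing.} Consider the solution with control $\bar\uu$ on $[T-\sigma,T-3\sigma/4]$, and let $t_1$ minimize $\norm{z(t)}_0$ on this interval. Lemma~\ref{lem:stab} with $s=-1$ gives
\[
\norm{z(t_1)}_{-1}\leq C\varepsilon,\qquad\norm{z(t_1)}_0\leq C\sigma^{-1/2}\varepsilon .
\]
We use $\bar\uu$ up to time $t_1$. Let $z_1$ be the projection of $z(t_1)$ on the eigenfunctions of $\Lambda$ with eigenvalue at most $1/\tau$. Then
\begin{equation}\label{eq:proj}
\norm{z(t_1)-z_1}_{-1}\leq\tau^{1/2}\norm{z(t_1)}_0\leq C\sigma^{1/4}\varepsilon .
\end{equation}

\emph{Step 2: correction.} Since $z_1$ has zero mean, we can define
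\[
Z=\frac{\nabla\Lambda^{-1}z_1}{\tau\,q_T},\qquad\text{so that}\qquad B_Zq_T=\tau^{-1}z_1 .
\]
The function $z_1$ involves at most $C\tau^{-d/2}$ cosine modes. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Z}
\norm{Z}_{L^2}\leq C\tau^{-1}\varepsilon,\qquad\norm{Z}_{C^l}\leq C_l\,\tau^{-1-l/2-d/4}\varepsilon
\end{equation}
whenever $q_T\in C^l$. For $d\geq2$ we have $\frac32(1+\frac r2+\frac d4)\leq r$. Hence $\norm{Z}_{C^r}\leq C\sigma^{-r}\varepsilon$, and
\[
\omega\norm{Z}_{C^r}\leq C\sigma^{K-5r}=C\sigma,\qquad\omega^{-1/4}\norm{Z}_{C^r}\leq C\varepsilon .
\]
For small $\sigma_0$, Lemma~\ref{lem:av} applies on $I=[t_1,t_1+\tau]$, and $t_1+\tau\leq T-\sigma/2$. On $I$ we use the velocity $\bar\vv+\ww$, with $\ww$ given by \eqref{eq:w}. By \eqref{eq:wnorm}, $\norm{\ww}_\infty\leq C\sigma^{1/2}$.

Let $\zeta(t)=1-\tau^{-1}\int_{t_1}^t\chi^2$, and compare $q$ with
\[
f=\tilde q+\zeta z_1+y .
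\]
We have $f(t_1)=\tilde q(t_1)+z_1$ and $f(t_1+\tau)=\tilde q(t_1+\tau)$. Since $\dot\zeta z_1=-\chi^2B_Zq_T$,
\[
\Res(f,\bar\vv+\ww)=\Res(\tilde q,\bar\vv)+\zeta(A-B_\ww)z_1+\chi^2B_Z(\tilde q-q_T)+\mathcal E .
\]
In $V_{-2}$, the four terms are bounded respectively by
\[
\varepsilon,\qquad C\norm{z_1}_0\leq C\sigma^{-1/2}\varepsilon,\qquad
C\sigma\norm{Z}_{L^2}\leq C\sigma^{-1/2}\varepsilon,\qquad C_M(\varepsilon+\tau^M).
\]
Taking the $L^2$ norm over $I$ multiplies these bounds by $\tau^{1/2}=\sigma^{3/4}$. After $I$ we use $\bar\uu$ again. Lemma~\ref{lem:stab} with $s=-1$, applied on $I$ and then on $[t_1+\tau,T-\sigma/2]$, together with \eqref{eq:proj}, gives
\begin{equation}\label{eq:step}
\norm{z(T-\sigma/2)}_{-1}\leq C_M\big(\sigma^{1/4}\varepsilon+\sigma^M\big).
\end{equation}
The control does not depend on $M$, so \eqref{eq:step} holds for every $M$.

\emph{Step 3: passage to the limit.} For $M=K+1$, the right-hand side of \eqref{eq:step} is at most $C\sigma^{K+1/4}$. This is below $(\sigma/2)^K$ if $\sigma_0$ is small. So \eqref{eq:hyp} holds with $\sigma/2$ in place of $\sigma$, and we repeat the construction with $\sigma_n=2^{-n}\sigma$.

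The corrections $\ww_n$ are continuous, have disjoint compact supports in time, and satisfy $\norm{\ww_n}_\infty\leq C\sigma_n^{1/2}$. The resulting control is therefore continuous on $[T-\sigma,T]$ and obeys the stated bound. Its solution is continuous in $L^2$ up to $T$, and $z(T-\sigma_n)\to0$ in $V_{-1}$. Hence $q(T)=q_T$. In case (a), the constants used so far depend only on $d$, $g$, $\norm{q_T}_{C^k}$ and $\min q_T$.

In case (b), let $\varepsilon_n$ be the value of $\varepsilon$ at the $n$-th step. The residual vanishes to infinite order at $T$, so \eqref{eq:step} gives $\varepsilon_{n+1}\leq C_M(\sigma_n^{1/4}\varepsilon_n+\sigma_n^M)$ for every $M$. Thus $\varepsilon_n/\sigma_n^M$ is bounded for every $M$. By \eqref{eq:wnorm} and \eqref{eq:Z}, there are exponents $c_m$ such that $\norm{\ww_n}_{C^m}\leq C_m\sigma_n^{-c_m}\varepsilon_n^{1/2}$, and this tends to zero for every $m$. The control is therefore smooth up to $T$.
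\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:box}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If no path is given, let $\gamma$ be the segment from $q_0$ to $q_T$. Use the pair of Lemma~\ref{lem:ref}(b) if $q_T$ is smooth, and that of Lemma~\ref{lem:ref}(a) otherwise. Take $\sigma<\min(\sigma_0,T/2)$ so small that $\tilde q>0$ and $\bar\uu>0$ on $[T-2\sigma,T]$, and that the controls of Proposition~\ref{prop:loc} are positive. The last two requirements are the only use of $U[q_T]>0$, and they are omitted in case (iii).

Put $t_0=T-\sigma$. Define a path on $[0,t_0]$ by $(1-\theta)\gamma+\theta\,\tilde q(t_0)$, where $\theta$ vanishes up to $T-2\sigma$ and then grows linearly to $1$. Its distance from $\gamma$ in $C([0,t_0];L^1)$ tends to zero with $\sigma$. By Proposition~\ref{prop:track}, a nonnegative control tracks it as accurately as we wish and gives $\norm{q(t_0)-\tilde q(t_0)}_0\leq\sigma^K/2$.

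This control is an almost everywhere limit of uniformly bounded controls $\uu_n$ that are as regular as $\bar\uu$, coincide with $\bar\uu$ near $t_0$, and are nonnegative when $\bar\uu$ is. They are obtained by mollification and a cutoff in time. By dominated convergence, $\Res(q,\vv[\uu_n])=B_{\vv-\vv[\uu_n]}q\to0$ in $L^2(0,t_0;V_{-1})$. By Lemma~\ref{lem:stab}, the corresponding states converge in $C([0,t_0];L^2)$. For large $n$, condition \eqref{eq:hyp} holds, and we continue $\uu_n$ with the control of Proposition~\ref{prop:loc}. Then $q(T)=q_T$, and the control has the required sign and regularity.

On $[t_0,T]$ the velocity is bounded independently of $\sigma$. Lemma~\ref{lem:stab} with $s=0$ and $f\equiv q_T$ gives $\norm{q(t)-q_T}_0\leq C\sigma^{1/2}$ there. Since $\gamma(t)\to q_T$ in $L^1$ as $t\to T$, statement (i) follows for small $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
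Use the pair of Lemma~\ref{lem:ref}(a). By local uniformity, we can fix $\sigma$ such that, for all $q_T$ near $q_b$ in $\D^k$, the controls of Proposition~\ref{prop:loc} take values in $(0,u_{\max})$. For the second statement we also take $\sigma<T$. If $\eta$ is small, then $\norm{\tilde q(T-\sigma)-q_b}_0\leq\sigma^K/2$. It remains to arrange that $\norm{q(T-\sigma)-q_b}_0\leq\sigma^K/2$.

The constant control $b$ gives $\vv=\nabla\log q_b$, and then
\[
\frac d{dt}\int_\Omega\frac{(q-q_b)^2}{q_b}=-2\int_\Omega q_b\Big|\nabla\frac q{q_b}\Big|^2 .
\]
By the Poincar\'e inequality, $\norm{q(t)-q_b}_0\leq Ce^{-\kappa t}\norm{q(0)-q_b}_0$ for some $\kappa>0$. This proves the second statement. For the first, we begin with the zero control for a unit time, which maps $\D$ into a bounded subset of $L^2$.
\end{proof}

\section{Test cases}
\label{sec:tests}

Let $\pi$ be a probability measure on the open cube, and let $\delta>0$ and $c_0\geq0$. Consider
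\begin{equation}\label{eq:gauss}
q_T(x)\ \propto\ c_0+\int_\Omega e^{-|x-\xi|^2/\delta^2}\,d\pi(\xi).
\end{equation}
This density is smooth and positive, and $\partial_\nor q_T<0$ on every closed face. So $U[q_T]>0$, and Theorem~\ref{thm:main} provides a smooth nonnegative control $\uu^\star$ that reaches it exactly.

\subsection{Test case 1: radial basis functions}

If $\pi$ has finite support, \eqref{eq:gauss} is a combination of Gaussian radial basis functions. The optimal control problem of \cite{SMB} minimizes
\[
\tfrac12\norm{q(T)-q_T}_{L^2}^2+\tfrac\alpha2\norm{\uu}_{L^2}^2\qquad\text{over}\quad0\leq\uu\leq u_{\max}.
\]
If $u_{\max}\geq\norm{\uu^\star}_\infty$, comparison with $\uu^\star$ shows that every minimizer satisfies $\norm{q(T)-q_T}_{L^2}\leq\sqrt\alpha\norm{\uu^\star}_{L^2}$.

The theorem also gives a rate for finitely many actuators. For $d=2$, interpolate $\uu^\star$ on each side by $N_c$ hat functions on a uniform grid. The interpolant respects the same bounds and is $O(N_c^{-2})$ away from $\uu^\star$ in the uniform norm. By Lemma~\ref{lem:stab}, the terminal error is $O(N_c^{-2})$ in $L^2$.

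\subsection{Test case 2: a closed shape}

If $\pi$ is the uniform measure on a circle and $\delta$ is small, \eqref{eq:gauss} is a ring. In Theorem~\ref{thm:main}(i), choose a path that arrives at the ring at an arbitrarily early time and then stays there. The swarm forms the ring, holds it within any prescribed $L^1$ tolerance, and coincides with it at time $T$. The difficulty with closed shapes noted in \cite{SMB} is therefore not caused by the layout of the actuators or by their unilateral action. It disappears when their amplitude and resolution are not limited.

\section{Conclusions}
\label{sec:concl}

We have identified the interior, in $C^k$, of the set of densities that unilateral row and column actuators of unrestricted amplitude can produce. It is described by positivity and by one explicit inequality per wall, and it depends neither on the time horizon nor on the initial density. Under a fixed amplitude bound, the reachable set in large time still has nonempty interior. The mechanism is the interaction of two transversal families of actuators, which the linearized model does not see.

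Three questions remain open. The exponent $k=30d+33$ has not been optimized. The amplitude needed for a given target has not been estimated. Finally, we have not classified the targets whose wall control is nonnegative and vanishes somewhere. Some of them are reachable, such as the outcome of free diffusion, and Theorem~\ref{thm:nec} exhibits one that is not.

\appendix

\subsection{Proof of Lemma~\ref{lem:stab}}

The difference $z=q-f$ solves $\dot z+\Lambda z=B_\vv z-\Res(f,\vv)$. Test this equation with $\phi=(1+\Lambda)^sz$. For both values of $s$ we have $\norm{z}_0\norm{\phi}_1=\norm{z}_s\norm{z}_{s+1}$, so
\[
\frac12\frac d{dt}\norm{z}_s^2+\norm{z}_{s+1}^2\leq\norm{z}_s^2+\big(\norm{\vv}_\infty\norm{z}_s+\norm{\Res(f,\vv)}_{s-1}\big)\norm{z}_{s+1}.
\]
Young's inequality and Gronwall's lemma give the estimate. \qed

\subsection{Proof of Lemma~\ref{lem:br}}

It is enough to treat each component $Z_l\ee_l$ separately. Choose $i\neq l$. For $a\in\{0,1\}$ and a scalar function $\psi$, define
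\[
S_a\psi=g_a(x_i)\,g(x_l)\,\big(\partial_i\psi\,\ee_l-\partial_l\psi\,\ee_i\big).
\]
If $\phi_1$ does not depend on $x_i$ and $\phi_2$ does not depend on $x_l$, then $X=\phi_1g_a(x_i)\ee_i$ and $Y=\phi_2\,g(x_l)\ee_l$ are actuator fields, and
\begin{equation}\label{eq:rank1}
[X,Y]=S_a(\phi_1\phi_2).
\end{equation}
The Wronskian
\[
W(s)=g_0g_1'-g_1g_0'=g(s)g'(1-s)+g(1-s)g'(s)
\]
is strictly negative. For every function $\varphi$,
\[
S_0\big(g_1(x_i)\varphi\big)-S_1\big(g_0(x_i)\varphi\big)=g(x_l)W(x_i)\,\varphi\,\ee_l .
\]
Taking $\varphi=Z_l/(g(x_l)W(x_i))$, we obtain $Z_l\ee_l=S_0\psi_0+S_1\psi_1$, where $\psi_0$ and $\psi_1$ are fixed smooth multiples of $Z_l$.

Extend $\psi_a$ to a function that is $2\pi$-periodic in each variable. We use Seeley's extension operator \cite{Seeley} in each variable, followed by a cutoff; this map is bounded in all the $C^m$ norms at once. Expand the extension in products of sines and cosines. A term of frequency $n\in\mathbb N^d$ has a coefficient $c$ with
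\[
|c|\leq C_m\norm{Z}_{C^{r_m}}(1+|n|)^{-r_m},
\]
and the series converges in $C^1$. Write this term as $\phi_1\phi_2$, where $\phi_2$ is $|c|^{1/2}$ times the trigonometric factor in $x_i$. By \eqref{eq:rank1}, it contributes one bracket $[X,Y]$, with
\[
\norm{X}_{C^m}+\norm{Y}_{C^m}\leq C_m|c|^{1/2}(1+|n|)^m.
\]
Number all these brackets by increasing $|n|$, so that $j\leq C(1+|n|)^d$. The left-hand side of \eqref{eq:br} is then at most
\[
C_m\norm{Z}_{C^{r_m}}^{1/2}\sum_n(1+|n|)^{d(m-1/2)+m-r_m/2}.
\]
The exponent equals $-d-1/2$, so the sum is finite. \qed

\subsection{Proof of Lemma~\ref{lem:ref}}

We define the Taylor coefficients $f_n$ and $\uu^{(n)}$ recursively, starting from $f_0=q_T$. Given $f_0,\dots,f_n$ and $\uu^{(0)},\dots,\uu^{(n-1)}$, let
\[
\Phi_n=\nabla f_n-\sum_{l=0}^nf_{n-l}\,\vv[\uu^{(l)}].
\]
Since $f_0>0$, formula \eqref{eq:U} gives a unique $\uu^{(n)}$ such that $\Phi_n\cdot\nor=0$ on all the faces. In particular $\uu^{(0)}=U[q_T]$. We then set
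\[
f_{n+1}=\frac{\nabla\cdot\Phi_n}{n+1},
\]
which has zero mean. By induction, $f_n\in C^{k-2n}$ and $\uu^{(n)}\in C^{k-2n-1}$, with continuous dependence on $q_T$. As $k=2K+1$, the recursion runs up to $f_K\in C^1$. Put
\[
\tilde q=\sum_{n\leq K}(t-T)^nf_n,\qquad\bar\uu=\sum_{n<K}(t-T)^n\uu^{(n)}.
\]
For $n<K$, the coefficient of $(t-T)^n$ in $\langle\Res(\tilde q,\bar\vv),\phi\rangle$ is $\int_\Omega\big((n+1)f_{n+1}\phi+\Phi_n\cdot\nabla\phi\big)$. It vanishes by the divergence theorem, and the bound on the residual follows. If $q_T=q_b$, then $\Phi_0=0$ and all the higher coefficients vanish. This proves (a).

If $q_T$ is smooth, the recursion never stops. As in Borel's lemma, multiply the $n$-th term of each series, for $n\geq1$, by a cutoff in $t$ that equals $1$ near $T$ and has sufficiently small support. The sums are smooth and have the prescribed Taylor series at $T$, and $\tilde q$ has unit mass. The residual is a smooth $V_{-1}$-valued function whose Taylor series at $T$ is zero. This proves (b). \qed

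\subsection{Proof of Theorem~\ref{thm:nec}}

Recall that $q$ is continuous and positive on $\bar\Omega\times[T/2,T]$. Write $q_T=q(T)$ and $x=(x_1,x')$.

\subsubsection{The wall condition}
Let $H(\xi,s)=s^{-1/2}e^{-\xi^2/4s}$, and define
\[
p_\delta(\xi,s)=\delta\,\partial_\xi^2H(\xi,s+\delta^2),\qquad
\rho_\delta(s)=-p_\delta(0,s)=\tfrac\delta2(s+\delta^2)^{-3/2}.
\]
The function $p_\delta$ is even in $\xi$ and solves the heat equation, and $\rho_\delta$ is a probability density on $(0,\infty)$. Direct computation gives the following properties as $\delta\to0$.
\begin{itemize}
\item For $f\in C_c^1([0,\infty))$,
\[
\int_0^\infty f\,p_\delta(\cdot,0)=-\delta\int_0^\infty f'\,\partial_\xi H(\cdot,\delta^2)\to f'(0).
\]
\item We have $\int_0^\infty\partial_\xi p_\delta\,d\xi=\rho_\delta$ and $\int_0^\infty|\partial_\xi p_\delta|\,d\xi=C\rho_\delta$.
\item We have $\int_0^T\!\int_0^\infty|p_\delta|\,d\xi\,ds\to0$.
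\item Outside any neighborhood of $(0,0)$, the function $p_\delta$ and its derivatives are $O(\delta)$.
\end{itemize}
Let $\kappa$ be a smooth cutoff equal to $1$ near $0$ and to $0$ near $1$, and let $\theta\in C_c^\infty((0,1)^{d-1})$. Integrate \eqref{eq:test} over $[T/2,T]$ with
\[
\phi=\theta(x')\,\kappa(x_1)\,p_\delta(x_1,T-t),
\]
which satisfies $\partial_\nor\phi=0$. The term at time $T/2$, and the terms in which a derivative falls on $\theta$ or $\kappa$, tend to zero. We are left with
\[
\int\theta\,\partial_1q_T(0,x')\,dx'=\lim_{\delta\to0}\int_{T/2}^T\!\int_\Omega\theta\,\kappa\,q\,v_1\,\partial_\xi p_\delta(x_1,T-t)\,dx\,dt .
\]
The measures $|\partial_\xi p_\delta|\,d\xi\,ds$ have bounded mass and concentrate at $(0,0)$. We may therefore replace $\kappa(x_1)q(x,t)g_a(x_1)$ by $q_T(0,x')g_a(0)$.

The averages $\int_{T/2}^T\rho_\delta(T-t)\,\uu(t)\,dt$ take values in $[0,u_{\max}]$. Along a subsequence they converge weakly-$*$ to some $\uu^*$ with the same bounds. We conclude that $\partial_\nor q_T=q_T\,\vv[\uu^*]\cdot\nor$ on $\{x_1=0\}$. The same argument, with the same subsequence, applies to every face. By \eqref{eq:U}, $U[q_T]=\uu^*$.

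\subsubsection{The unreachable density}
Suppose that $q_T=c\,(1+x_1^3(1-x_1)^3)$ with $c>0$. Integrate \eqref{eq:test} over $[T/2,T]$ with $\phi=\psi(x_1,t)+\psi(1-x_1,t)$, where
\[
\psi(\xi,t)=\kappa(\xi)\,\partial_\xi^2p_\delta(\xi,T-t).
\]
Since $\partial_1q_T$ vanishes at $x_1=0$ and $x_1=1$, two integrations by parts and the first property above give $\int_\Omega q_T\phi(T)\to12c$. On the other hand,
\[
\int_\Omega q_T\phi(T)=\sum_{a=0,1}\int_{T/2}^T\!\int u_{1,a}\,J_a\,dx'\,dt+O(\delta),
\]
where, with $s=T-t$,
\[
J_a=\int_0^1q\,g_a\,\Big(\kappa(x_1)\partial_\xi^3p_\delta(x_1,s)-\kappa(1-x_1)\partial_\xi^3p_\delta(1-x_1,s)\Big)\,dx_1 .
\]
Put $h=(s+\delta^2)^{1/2}$. Then $\partial_\xi^3p_\delta=\rho_\delta'(s)\,h^{-1}\Psi(\xi/h)$ for a fixed Schwartz function $\Psi$ with $\int_0^\infty\Psi=1$. For both values of $a$ we have $g_a(0)-g_a(1)=g(0)-g(1)$. The uniform continuity of $q$ therefore gives
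\[
J_a=\rho_\delta'(s)\,\big(c\,(g(0)-g(1))+o(1)\big)\qquad\text{as }(s,\delta)\to(0,0),
\]
uniformly in $x'$. Since $\rho_\delta'<0$, there is $s_0>0$ such that $J_a\leq0$ when $s,\delta\leq s_0$. For $s\geq s_0$ we have $J_a=O(\delta)$. As $\uu\geq0$, letting $\delta\to0$ gives $12c\leq0$, which is a contradiction. \qed

\end{document}
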